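# A SHORT PROOF OF THE COMPLEXITY BOUND FOR NONSMOOTH COMPOSITE OPTIMIZATION WITH NON-LIPSCHITZ REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Chen proved that a proximal inexact gradient method needs $\mathcal O(\epsilon^{-2})$ iterations to reach an $(\epsilon,\delta)$-approximate first-order stationary point of a nonsmooth composite problem with an $\ell_p$ regularizer, $0<p<1$. We give a short, self-contained proof of their theorem under slightly weaker hypotheses. One estimate for a truncated step length bounds both the number of iterations and the sum of squared steps. The singularity of the regularizer is examined only at the last iteration, where one test direction suffices. As an application, we recover their two stochastic bounds and show that smaller samples give the orders $\tilde{\mathcal O}(N+N^{1/2}\epsilon^{-2})$ for sums of $N$ functions and $\tilde{\mathcal O}(\epsilon^{-3})$ for expectations.

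**Key words.** non-Lipschitz regularization, composite function, inexact gradient, oracle complexity

**MSC codes.** 90C30, 90C60, 65K05

## 1. Introduction.

The subject of this paper is the problem

$$\min_{x\in\mathcal F}\quad Q(x):=f(x)+h(c(x))+\sum_{i=1}^{\bar n}|v_i^Tx|^p. \tag{1.1}$$

Here $p\in(0,1)$, the vectors $v_1,\dots,v_{\bar n}\in\mathbb R^n$ are orthonormal, and $\mathcal F\subseteq\mathbb R^n$ is a nonempty compact convex set. The maps $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^r$ are $C^1$ with Lipschitz derivatives on $\mathcal F$, and $h:\mathbb R^r\to\mathbb R$ is convex and Lipschitz. Only approximations of $\nabla f$ are available, as happens when $f$ is an expectation or a large finite sum

$$f(x)=\frac1N\sum_{i=1}^Nf_i(x). \tag{1.2}$$

Without the regularizer, $\mathcal O(\epsilon^{-2})$ bounds are due to Cartis *et al.* [1]; see also Drusvyatskiy and Paquette [5]. Without the composite term, Chen *et al.* [3] and Chen and Toint [2] obtain the same complexity order as for smooth problems. They freeze the components $v_i^Tx$ that come within $\epsilon$ of zero and show that, at the relevant iterations, the others stay away from zero. Related lower bounds on nonzero components appear in [4] for local minimizers and in [10] for reweighted $\ell_1$ iterations.

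Wang and Chen [11] treat both terms together, with inexact gradients and inexact subproblem solutions. Their main result [11, Theorem 3.8 with Lemmas 3.1 and 3.6] has three parts: the method stops within $\mathcal O(\epsilon^{-2})$ iterations, its squared step lengths have a bounded sum, and its output is approximately stationary. The proof uses seven lemmas, two of which call on [2]. It sorts the iterations into five classes and the unfrozen components into three. We know of no other proof.

**Contribution.** We prove all three parts by four short lemmas, without using any result of [2, 3, 11]. The simplification has three sources.

(i) The iteration count is separated from the singularity. The quantity $\max\{\|s_k\|+\|s_{k-1}\|,\bar\beta\epsilon\}$, where $s_k$ is the step and $\bar\beta\epsilon$ the stopping threshold, controls both the step and the gradient error. One bound on its sum of squares replaces the classification of iterations.

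(ii) Distance from the singularity is needed at the last iteration only. It follows by inserting one direction into the subproblem test. The same direction occurs in the proof of [11, Lemma 3.4], where it is used to estimate the minimizer of an auxiliary problem. We need neither that problem nor the classification of components.

(iii) Concavity shows that a zero step needs no separate stationarity argument. It also removes the hypothesis that the radii in the subproblem test are bounded away from zero.

The algorithm and the theorem are due to Wang and Chen. The descent inequality (3.4) and the comparison in Lemma 3.3 are standard for such methods and have counterparts in [11]. The stochastic application combines known ideas from [6, 7, 8, 9, 12], which are credited where they are used.

**Organization.** Section 2 recalls the method, and Section 3 proves the main theorem. Sections 4 and 5, which that proof does not use, apply the theorem to finite sums and expectations. Section 6 concludes.

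## 2. Algorithm description.

Fix $\epsilon\in(0,1]$. Let $J$ be the Jacobian of $c$, and put $w(t):=p|t|^{p-1}$ for $t\ne0$. For $x\in\mathcal F$ and $\delta\in(0,1]$, let

$$\mathcal A(x):=\{i:|v_i^Tx|>\epsilon\},\qquad \mathcal R(x):=\{d: v_i^Td=0\text{ for all } i\notin\mathcal A(x)\},$$

$$\mathcal D(x,\delta):=\{d\in\mathcal R(x): x+d\in\mathcal F,\ \|d\|\le\delta\}.$$

The decrease of the linearized objective along $d$ is

$$\begin{aligned}
\varphi(x;d)&:=h(c(x))-h(c(x)+J(x)d)-a(x)^Td,\\
a(x)&:=\nabla f(x)+\sum_{i\in\mathcal A(x)}w(v_i^Tx)\operatorname{sgn}(v_i^Tx)\,v_i .
\end{aligned}\tag{2.1}$$

As in [11, Definition 2.3], $x$ is an **$(\epsilon,\delta)$-approximate first-order stationary point** of (1.1) if, for some $\delta\in(0,1]$,

$$\psi_Q^{\epsilon,\delta}(x):=\max_{d\in\mathcal D(x,\delta)}\varphi(x;d)\le\epsilon\delta .$$

At an iterate $x_k$, write $\mathcal A_k,\mathcal R_k,c_k,J_k$ for the values of $\mathcal A,\mathcal R,c,J$, and let $g_k$ approximate $\nabla f(x_k)$. Up to an additive constant, the subproblem of [11] is

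$$\min_{s\in\mathcal R_k,\ x_k+s\in\mathcal F}\ m(x_k,s):=g_k^Ts+h(c_k+J_ks)+\sum_{i\in\mathcal A_k}w(v_i^Tx_k)\,|v_i^T(x_k+s)|+\frac{\|s\|^2}{2\eta}. \tag{2.2}$$

Let $s_k$ be feasible for (2.2) and $x_{k+1}=x_k+s_k$. Components outside $\mathcal A_k$ do not move, so $\mathcal A_{k+1}\subseteq\mathcal A_k$ and $\mathcal R_{k+1}\subseteq\mathcal R_k$. The analogue of (2.1) for the subproblem is

$$\begin{aligned}
\varphi_k(d)&:=h(c_k+J_ks_k)-h(c_k+J_ks_k+J_kd)-a_k^Td,\\
a_k&:=g_k+\frac{s_k}{\eta}+\sum_{i\in\mathcal A_{k+1}}w(v_i^Tx_k)\operatorname{sgn}(v_i^Tx_{k+1})\,v_i .
\end{aligned}\tag{2.3}$$

Given $\theta\in(0,1)$, and with $\min\emptyset=\infty$, the accuracy test for $s_k$ is

$$\max_{d\in\mathcal D(x_{k+1},\delta)}\varphi_k(d)\le\min\Big\{\theta\epsilon,\ p\min_{i\in\mathcal A_{k+1}}|v_i^Tx_{k+1}|\Big\}\,\delta. \tag{2.4}$$

The first lemma records two properties of this test. Part (i) is a familiar scaling argument; compare [1].

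**LEMMA 2.1.** (i) *If (2.4) holds for some $\delta\in(0,1]$, then it holds for $\delta=1$.*

(ii) *If $s_k$ is the minimizer of (2.2), then (2.4) holds for every $\delta\in(0,1]$.*

*Proof.* Since $\varphi_k$ is concave and $\varphi_k(0)=0$, we have $t\varphi_k(d)\le\varphi_k(td)$ for $t\in[0,1]$. Let $d\in\mathcal D(x_{k+1},1)$. Then $\delta d\in\mathcal D(x_{k+1},\delta)$, and taking $t=\delta$ proves (i).

For (ii), let $0<t\le\epsilon$. The point $s_k+td$ is feasible for (2.2). Passing from $x_{k+1}$ to $x_{k+1}+td$ preserves the signs of the components in $\mathcal A_{k+1}$ and the values of the others. Hence

$$0\le m(x_k,s_k+td)-m(x_k,s_k)=\frac{t^2\|d\|^2}{2\eta}-\varphi_k(td)\le\frac{t^2}{2\eta}-t\varphi_k(d).$$

Dividing by $t$ and letting $t\downarrow0$ gives $\varphi_k(d)\le0$. ∎

> **Algorithm 2.1**
>
> **Input:** $x_0\in\mathcal F$, $\epsilon\in(0,1]$, $\eta>0$, $\bar\beta>0$, $\theta\in(0,1)$, $s_{-1}=0$.
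>
> **For** $k=0,1,\dots$:
> 1. Compute an inexact gradient $g_k$.
> 2. Find a feasible point $s_k$ of (2.2) such that $m(x_k,s_k)\le m(x_k,0)$ and (2.4) holds for some $\delta\in(0,1]$.
> 3. Put $x_{k+1}=x_k+s_k$. Stop with output $x_{k+1}$ if $\|s_k\|+\|s_{k-1}\|\le\bar\beta\epsilon$ and $\mathcal A_{k+1}=\mathcal A_k$.

*Remark 2.2.* By Lemma 2.1(ii), the minimizer of (2.2) is always acceptable in Step 2. The algorithm of [11] asks for strict decrease of $m$ unless this minimizer is zero. In that case it takes $s_k=0$, and it stops if also $s_{k-1}=0$. This exit is a special case of Step 3. Thus every run of the algorithm of [11] is a run of Algorithm 2.1.

## 3. Oracle complexity.

Let $L_h$ be a Lipschitz constant of $h$, and let $L_f$, $L_c^0$, $L_c^1$ be Lipschitz constants of $\nabla f$, $c$, $J$ on $\mathcal F$. Choose $M_F$ and $\kappa$ with $\|x\|\le M_F$ and $\|\nabla f(x)\|\le\kappa$ on $\mathcal F$, and put $\Gamma:=Q(x_0)-\min_{\mathcal F}Q$. Taylor's formula gives

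$$f(x_{k+1})\le f(x_k)+\nabla f(x_k)^Ts_k+\frac{L_f}{2}\|s_k\|^2,\qquad \|c_{k+1}-c_k-J_ks_k\|\le\frac{L_c^1}{2}\|s_k\|^2. \tag{3.1}$$

**ASSUMPTION 3.1.** *For a constant $\beta>0$, the error $e_k:=g_k-\nabla f(x_k)$ of each executed iteration satisfies*

$$\|e_k\|\le\beta\max\{\bar\beta^{-1}\|s_{k-1}\|,\ \epsilon\}. \tag{3.2}$$

We take $\eta$ so small that

$$\sigma:=\frac1{2\eta}-\frac{L_f+L_hL_c^1}{2}\ \ge\ 8\max\{1,\ \beta/\bar\beta\}. \tag{3.3}$$

Nothing else is needed to count the iterations.

**LEMMA 3.1.** *Let (3.3) hold, and suppose that iterations $0,\dots,K-1$ are executed and satisfy (3.2). Then the numbers $\tau_k:=\max\{\|s_k\|+\|s_{k-1}\|,\ \bar\beta\epsilon\}$ satisfy*

$$\sum_{k<K}\tau_k^2\le\Gamma+2(\bar n+1)(\bar\beta\epsilon)^2 .$$

*Proof.* Concavity of $t^p$ on $[0,\infty)$ gives

$$|v_i^Tx_{k+1}|^p-|v_i^Tx_k|^p\le w(v_i^Tx_k)\big(|v_i^Tx_{k+1}|-|v_i^Tx_k|\big),\qquad i\in\mathcal A_k,$$

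and the other terms of the regularizer do not change. Together with (3.1), this yields

$$Q(x_{k+1})-Q(x_k)\le m(x_k,s_k)-m(x_k,0)-e_k^Ts_k-\sigma\|s_k\|^2\le\frac\sigma8\tau_k^2-\sigma\|s_k\|^2. \tag{3.4}$$

The last inequality uses Step 2, $\|s_k\|\le\tau_k$, and $\|e_k\|\le(\beta/\bar\beta)\tau_k\le\sigma\tau_k/8$. Put $S=\sum_{k<K}\|s_k\|^2$ and $T=\sum_{k<K}\tau_k^2$. Summing (3.4) and using $\sigma\ge8$, we get $S\le(\Gamma+T)/8$.

By Step 3, an iteration with $\|s_k\|+\|s_{k-1}\|\le\bar\beta\epsilon$ either stops the algorithm or permanently removes an index from $\mathcal A_k$. There are at most $\bar n+1$ such iterations. All others have $\tau_k^2\le2\|s_k\|^2+2\|s_{k-1}\|^2$. Therefore

$$T\le4S+(\bar n+1)(\bar\beta\epsilon)^2\le\frac{\Gamma+T}{2}+(\bar n+1)(\bar\beta\epsilon)^2,$$

which is the claim. ∎

Stationarity of the output requires $\mathcal F$ to be kernel-centered, a condition that goes back to [3].

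**ASSUMPTION 3.2.** *For all $x\in\mathcal F$ and $i=1,\dots,\bar n$, the point $x-(v_i^Tx)v_i$ lies in $\mathcal F$.*

Choose $\omega>0$ with

$$w(\omega)\ge p+G,\qquad G:=L_hL_c^0+\kappa+\beta\epsilon+\frac{2M_F}{\eta}, \tag{3.5}$$

and note that this forces $\omega<1$. Put $\alpha:=3\omega/4$, fix $M\ge2M_F$, and require

$$\bar\beta\le\frac13,\qquad \theta+\beta+\bar\beta H\le1,\qquad H:=L_f+\frac1\eta+p(1-p)\alpha^{p-2}+L_hL_c^1(M+1). \tag{3.6}$$

In the next two lemmas, Assumptions 3.1 and 3.2 and conditions (3.5) and (3.6) are in force, $\epsilon<\alpha$, and $k$ is the iteration at which the algorithm stops. By Step 3 and (3.2),

$$\mathcal A_{k+1}=\mathcal A_k,\qquad\|s_k\|\le\bar\beta\epsilon,\qquad\|e_k\|\le\beta\epsilon. \tag{3.7}$$

**LEMMA 3.2.** *For every $i\in\mathcal A_k$, both $|v_i^Tx_k|$ and $|v_i^Tx_{k+1}|$ are at least $\alpha$.*

*Proof.* Suppose that one of them is below $\alpha$. Then both are below $\omega$, because $\|s_k\|\le\alpha/3=\omega-\alpha$. By Assumption 3.2 and orthonormality, $d:=-(v_i^Tx_{k+1})v_i$ is a nonzero element of $\mathcal D(x_{k+1},1)$. Also $\|J_kv_i\|\le L_c^0$, since $\mathcal F$ contains a nontrivial segment from $x_k$ parallel to $v_i$. Hence (2.3), (3.5) and (3.7) give

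$$\varphi_k(d)\ge\Big(w(v_i^Tx_k)-L_hL_c^0-\|g_k\|-\frac{\|s_k\|}{\eta}\Big)\|d\|>\big(w(\omega)-G\big)\|d\|\ge p\,|v_i^Tx_{k+1}| .$$

This contradicts (2.4), which holds with $\delta=1$ by Lemma 2.1(i). ∎

**LEMMA 3.3.** *If $\delta\in(0,1]$ satisfies (2.4) and $\|s_k\|\le M\delta$, then $\psi_Q^{\epsilon,\delta}(x_{k+1})\le\epsilon\delta$.*

*Proof.* Let $d\in\mathcal D(x_{k+1},\delta)$. We compare (2.1) at $x_{k+1}$ with (2.3). By Lemma 3.2 and the mean value theorem on $[\alpha,\infty)$,

$$|w(v_i^Tx_{k+1})-w(v_i^Tx_k)|\le p(1-p)\alpha^{p-2}|v_i^Ts_k|,\qquad i\in\mathcal A_{k+1}.$$

As the $v_i$ are orthonormal, it follows that

$$\|a(x_{k+1})-a_k\|\le\beta\epsilon+\Big(L_f+\frac1\eta+p(1-p)\alpha^{p-2}\Big)\|s_k\| .$$

By (3.1), the terms containing $h$ differ in total by at most

$$2L_h\|c_{k+1}-c_k-J_ks_k\|+L_h\|J_{k+1}-J_k\|\,\delta\le L_hL_c^1\|s_k\|(\|s_k\|+\delta)\le L_hL_c^1(M+1)\|s_k\|\delta .$$

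Using (2.4), (3.7) and (3.6), we conclude that

$$\varphi(x_{k+1};d)\le\varphi_k(d)+(\beta\epsilon+H\|s_k\|)\delta\le(\theta+\beta+\bar\beta H)\epsilon\delta\le\epsilon\delta. \qquad ∎$$

**THEOREM 3.4.** *Let Assumptions 3.1 and 3.2 and conditions (3.3), (3.5) and (3.6) hold, and let $\epsilon<\alpha$. Then Algorithm 2.1 stops after $K$ iterations, each using one inexact gradient, where*

$$K\le\frac{\Gamma}{\bar\beta^2\epsilon^2}+2\bar n+2\qquad\text{and}\qquad\sum_{k<K}\|s_k\|^2\le C:=\Gamma+\bar n+1 .$$

*The output $x_K$ is an $(\epsilon,\delta)$-approximate first-order stationary point of (1.1). More precisely, $\psi_Q^{\epsilon,\delta}(x_K)\le\epsilon\delta$ for every $\delta\in(0,1]$ such that the last step satisfies (2.4) and $\|s_{K-1}\|\le M\delta$. The radius $\delta=1$ always qualifies.*

*Proof.* Since $\tau_k\ge\bar\beta\epsilon$, Lemma 3.1 bounds the length of every initial segment of the run. This proves termination and the bound on $K$. Since $\tau_k\ge\|s_k\|$ and $2(\bar\beta\epsilon)^2\le1$, the same lemma gives the second bound. Stationarity is Lemma 3.3. The radius $\delta=1$ qualifies by Lemma 2.1(i) and $\|s_{K-1}\|\le2M_F\le M$. ∎

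The parameters can be chosen independently of $\epsilon$. Take $\eta$ with $\sigma\ge8$, then $\omega$ satisfying (3.5) with $\beta\epsilon$ replaced by $1$, then $M=2M_F$ and $\beta=\bar\beta=\min\{1/3,(1-\theta)/(1+H)\}$.

*Remark 3.5.* Theorem 3.4 covers every parameter setting allowed in [11, Theorem 3.8].

- The error bound in [11] is $\beta\max\{\bar L\min(\|s_{k-1}\|,D),\epsilon\}$ with $\bar L<\bar\beta^{-1}$, which implies (3.2). Assumption 3.2 and $\epsilon<\alpha$ are also imposed there.
- The first inequality of [11, (3.28)] reads $\sigma/8\ge1+\beta\bar L+\beta/\bar\beta$, which implies (3.3).
- Condition [11, (3.13)] gives $w(\omega)>\max\{6p,2G\}$, which implies (3.5).
- Condition [11, (3.25)] implies (3.6), even with the larger coefficient $p(2-p)/(1-p)$ in place of $p(1-p)$.
- In [11], the radius $\delta_k$ accepted in (2.4) is assumed to satisfy $2M_F\le M\delta_k$. Hence $M\ge2M_F$, and our conclusion holds at the radius $\delta_k$ of the last step, as it does there. If that step is the zero minimizer of (2.2), it holds at every radius by Lemma 2.1(ii).

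## 4. Stochastic variant.

Let $f$ have the form (1.2), where each $\nabla f_i$ is $L_f$-Lipschitz and bounded by $\kappa$ on $\mathcal F$. We keep all hypotheses of Theorem 3.4 except Assumption 3.1. As in [11], we use the recursive estimator of [6, 7] with period $l$:

$$g_k=\begin{cases}\dfrac1{b_k}\displaystyle\sum_{i\in\mathcal I_k}\nabla f_i(x_k),& l\mid k,\\[3mm] g_{k-1}+\dfrac1{b_k}\displaystyle\sum_{i\in\mathcal I_k}\big(\nabla f_i(x_k)-\nabla f_i(x_{k-1})\big),& l\nmid k.\end{cases} \tag{4.1}$$

The set $\mathcal I_k$ consists of $b_k\ge1$ indices drawn uniformly without replacement. Sample sizes and steps are measurable functions of the samples already drawn.

The next lemma combines the hyperbolic cosine method of Pinelis [8] with the martingale approach of Serfling [9].

**LEMMA 4.1.** *Let $Z_1,\dots,Z_b\in\mathbb R^n$ be drawn uniformly without replacement from a list of $N$ vectors, or let them be i.i.d., in which case put $N=\infty$. Suppose that each $X_t:=Z_t-\mathbb E[Z_t\mid Z_1,\dots,Z_{t-1}]$ has norm at most $\gamma$ almost surely. Then $Y:=\frac1b\sum_tZ_t-\mathbb EZ_1$ satisfies, for all $u\in\mathbb R^n$ and $\lambda>0$,*

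$$\mathbb E\cosh(\lambda\|u+Y\|)\le\cosh(\lambda\|u\|)\exp\Big(\lambda^2\gamma^2\Big(\frac1b-\frac1N\Big)\Big).$$

*Proof.* First let $\mathbb EX=0$ and $\|X\|\le\nu$. Then $\|u+X\|^2\le\|u\|^2+2u^TX+\nu^2$. The right side lies in $[(\|u\|-\nu)^2,(\|u\|+\nu)^2]$, and its mean is the midpoint of this interval. The function $z\mapsto\cosh(\lambda\sqrt z)$ is increasing and convex on $[0,\infty)$, as its power series shows. Bounding it by its chord gives

$$\mathbb E\cosh(\lambda\|u+X\|)\le\cosh(\lambda\|u\|)\cosh(\lambda\nu)\le\cosh(\lambda\|u\|)\,e^{\lambda^2\nu^2/2}. \tag{4.2}$$

If $b=N$, then $Y=0$. Otherwise $Y=\frac1b\sum_tq_tX_t$, with $q_t=1$ in the i.i.d. case and $q_t=(N-b)/(N-t)$ in the finite case. Indeed, given $Z_1,\dots,Z_t$, each later sample has the mean of the $N-t$ remaining vectors. So $Z_t$ enters $\mathbb E[bY\mid Z_1,\dots,Z_t]$ with coefficient $1-(b-t)/(N-t)=q_t$.

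In both cases $\sum_tq_t^2\le2b(1-b/N)$. For finite $N$ this follows by summing $(N-t)^{-2}\le2[(N-t)^{-1}-(N-t+1)^{-1}]$. Now apply (4.2) conditionally for $t=b,\dots,1$, with $\nu=q_t\gamma/b$. ∎

Fix $\rho\in(0,1)$ and an integer $\bar K=\mathcal O(\epsilon^{-2})$ strictly larger than the bound on $K$ in Theorem 3.4. Put $\Lambda:=\log(2\bar K/\rho)$. Let $(\gamma_k,l_k)=(2\kappa,1)$ if $l\mid k$, and $(\gamma_k,l_k)=(2L_f\|s_{k-1}\|,l)$ otherwise.

**LEMMA 4.2.** *Suppose that the sample sizes satisfy*

$$l_k\gamma_k^2\Big(\frac1{b_k}-\frac1N\Big)\le\frac{\beta^2\epsilon^2}{8\Lambda}. \tag{4.3}$$

*Then all conclusions of Theorem 3.4 hold with probability at least $1-\rho$.*

*Proof.* Let $Y_j$ be the sample average in (4.1) at iteration $j$ minus its conditional mean, with $Y_j=0$ after termination. The sum $E_k:=\sum_{j=l\lfloor k/l\rfloor}^kY_j$ equals $e_k$ whenever iteration $k$ is executed.

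Take $\lambda=2\Lambda/(\beta\epsilon)$. Conditionally on the past, Lemma 4.1 applies to each executed sample with $\gamma=\gamma_j$. By (4.3), its exponential factor is at most $e^{\Lambda/(2l_j)}$. The numbers $1/l_j$ sum to at most $2$ over one period, so $\mathbb E\cosh(\lambda\|E_k\|)\le e^\Lambda$. Markov's inequality gives

$$\mathrm{Prob}(\|E_k\|>\beta\epsilon)\le\frac{e^\Lambda}{\cosh(2\Lambda)}\le2e^{-\Lambda}=\frac{\rho}{\bar K}.$$

Thus, with probability at least $1-\rho$, every executed iteration $k<\bar K$ satisfies (3.2). On this event Lemma 3.1 rules out $\bar K$ executed iterations. Hence Assumption 3.1 holds for the whole run, and Theorem 3.4 applies. ∎

Condition (4.3) is met by

$$b_k=\min\Big\{N,\ 1+\Big\lfloor\frac{8\Lambda l_k\gamma_k^2}{\beta^2\epsilon^2}\Big\rfloor\Big\}. \tag{4.4}$$

Zhou and Gu [12] use sample sizes of this form for cubic regularization.

**THEOREM 4.3.** *Use (4.1) and (4.4) with $l=\lceil N^{1/2}\rceil$. With probability at least $1-\rho$, Algorithm 2.1 stops at an $(\epsilon,\delta)$-approximate first-order stationary point after $\mathcal O\big(N+N^{1/2}\epsilon^{-2}\log\frac1{\rho\epsilon}\big)$ evaluations of component gradients.*

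*Proof.* Each sampled index costs at most two evaluations. On the event of Lemma 4.2,

$$\sum_{k<K}b_k\le\Big(\frac{\bar K}{l}+1\Big)b_0+\bar K+\frac{32\,l\Lambda L_f^2C}{\beta^2\epsilon^2}. \tag{4.5}$$

Insert $b_0\le N$, $\bar K=\mathcal O(\epsilon^{-2})$ and the value of $l$. ∎

## 5. Extension to expectation case.

Now let $f(x)=\mathbb E[\mathbf F(x,\xi)]$. As in [11], suppose that $\nabla_x\mathbf F(\cdot,\xi)$ is an unbiased estimator of $\nabla f$ on $\mathcal F$, and that for all $x,y\in\mathcal F$, almost surely,

$$\|\nabla_x\mathbf F(x,\xi)-\nabla f(x)\|\le\Delta,\qquad\|\nabla_x\mathbf F(x,\xi)-\nabla_x\mathbf F(y,\xi)\|\le L_f\|x-y\| .$$

In (4.1), replace the sampled gradients $\nabla f_i$ by $\nabla_x\mathbf F(\cdot,\xi)$ for $b_k$ fresh independent copies of $\xi$. In (4.3) and (4.4), put $N=\infty$, and take $\gamma_k=\Delta$ when $l\mid k$.

**THEOREM 5.1.** *Let the hypotheses of Theorem 3.4 other than Assumption 3.1 hold, and use this estimator with (4.4) and $l=\lceil\epsilon^{-1}\rceil$. With probability at least $1-\rho$, Algorithm 2.1 stops at an $(\epsilon,\delta)$-approximate first-order stationary point after $\mathcal O\big(\epsilon^{-3}\log\frac1{\rho\epsilon}\big)$ evaluations of stochastic gradients.*

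*Proof.* The i.i.d. case of Lemma 4.1 gives Lemma 4.2 and (4.5) with the same proofs. Now $b_0=\mathcal O(\Lambda\epsilon^{-2})$, so every term of (4.5) is $\mathcal O(\Lambda\epsilon^{-3})$. ∎

*Remark 5.2.* The sample sizes of [11, (4.1) and (5.2)], with failure probability $\zeta=\rho/\bar K$ per iteration, also satisfy (4.3). For $l\nmid k$ they are $\tilde{\mathcal O}(1+l^2\|s_{k-1}\|^2\epsilon^{-2})$. Up to constants and logarithmic factors, (4.5) therefore holds with $l^2$ in its last term. Taking $l$ of order $N^{1/3}$ and $\epsilon^{-2/3}$, respectively, recovers the bounds $\tilde{\mathcal O}(N+N^{2/3}\epsilon^{-2})$ and $\tilde{\mathcal O}(\epsilon^{-10/3})$ of [11, Theorems 4.3 and 5.3].

## 6. Conclusions.

The theorem of Wang and Chen splits into two independent statements. The iteration bound follows from descent of $Q$ and the stopping rule, and holds on any compact convex feasible set. Stationarity concerns the last iteration alone, where Assumption 3.2 supplies a direction that keeps the unfrozen components away from zero. The explicit bounds obtained in this way also give the stochastic results, without assuming termination in advance.

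## REFERENCES

[1] C. Cartis, N. Gould, and P. Toint, *On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming*, SIAM J. Optim., 21 (2011), pp. 1721–1739.

[2] X. Chen and P. Toint, *High-order evaluation complexity for convexly-constrained optimization with non-Lipschitzian group sparsity terms*, Math. Program., 187 (2021), pp. 47–78.

[3] X. Chen, P. Toint, and H. Wang, *Complexity of partially separable convexly constrained optimization with non-Lipschitzian singularities*, SIAM J. Optim., 29 (2019), pp. 874–903.

[4] X. Chen, F. Xu, and Y. Ye, *Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization*, SIAM J. Sci. Comput., 32 (2010), pp. 2832–2852.

[5] D. Drusvyatskiy and C. Paquette, *Efficiency of minimizing compositions of convex functions and smooth maps*, Math. Program., 178 (2019), pp. 503–558.

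[6] C. Fang, C. J. Li, Z. Lin, and T. Zhang, *SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator*, NeurIPS, (2018).

[7] L. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, *SARAH: A novel method for machine learning problems using stochastic recursive gradient*, ICML, (2017), pp. 2613–2621.

[8] I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab., 22 (1994), pp. 1679–1706.

[9] R. J. Serfling, *Probability inequalities for the sum in sampling without replacement*, Ann. Statist., 2 (1974), pp. 39–48.

[10] H. Wang, H. Zeng, and J. Wang, *Relating $\ell_p$ regularization and reweighted $\ell_1$ regularization*, arXiv:1912.00723, (2019).

[11] X. Wang and X. Chen, *Complexity of finite-sum optimization with nonsmooth composite functions and non-Lipschitz regularization*, SIAM J. Optim., 34 (2024). Statement and equation numbers refer to the authors' manuscript.

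[12] D. Zhou and Q. Gu, *Stochastic recursive variance-reduced cubic regularization methods*, arXiv:1901.11518, (2019).
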